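# A Short Proof of the Regret Bound for Mediator-Based Reward Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit with mediators, a noisy reward can be replaced by a ridge prediction and passed to an adversarial bandit algorithm. This paper gives a short, self-contained proof of the regret bound derived for this method by Anonymous (2026). One scalar exponential-moment estimate, averaged over a ball, replaces matrix concentration, self-normalized concentration, and a martingale analysis of the direct effect. The argument also removes the original proof's assumption that the policy is fixed. We keep a weaker form of that proof's nondegeneracy assumption, and a noise-independent term from its final estimate. Both are missing from the printed theorem, and two examples show that the theorem is false without them.

## 1. Introduction

An action often affects its reward through an observed intermediate variable, called a **mediator**. Since the effect of the mediator on the reward is common to all actions, it can be learned from every round. Anonymous (2026), called *the source* below, estimates this effect by online ridge regression and feeds the fitted reward to RealLinExp3 (Neu & Olkhovskaya, 2020). Its Theorem 1 states the regret bound

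$$
\tilde{\mathcal O}\Big(\sigma_\omega\sqrt{d_SKT}+\sigma_\epsilon\sqrt{(d_S+d_M)T}+\mathcal ET\Big). \tag{1}
$$

The point of this bound is that the reward noise $\sigma_\epsilon$ is not multiplied by a power of the number of actions $K$.

The only earlier proof we know is the source's. It freezes the policy and bounds the Gram matrix by matrix concentration (Tropp, 2015). It then introduces a policy-dependent regression parameter, argues that the residuals are martingale differences, and applies the self-normalized inequality of Abbasi-Yadkori et al. (2011).

These steps can be merged. **On a sphere of suitable radius, the empirical quadratic form is both large and larger than the noise term.** Both facts come from a single exponential moment. Testing the normal equations against one point of this sphere then bounds the estimation error.

**Contributions.** First, we prove the regret bound in this way (Appendices B and C), allowing the policy to change in every round. Second, we prove the oracle guarantee for unbounded noisy rewards (Appendix D), where the source cites the noiseless result and sketches an extension. The whole proof thus needs only elementary inequalities, such as those of Markov, Jensen and Cauchy–Schwarz. Third, we show that (1) cannot be proved under its most literal reading (Section 4). What we prove is the bound that the source's Appendix C derives, with $1+\sigma_\omega$ in the first term, under a weaker nondegeneracy assumption than is used there.

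## 2. Problem Setup

**Notation.** Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The horizon is $T\ge2$, and $d=d_S+d_M$. The history through round $t$, including the algorithm's randomness, is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Linear model with mediators.** In round $t$, a context $S_t\in\mathbb R^{d_S}$ is drawn from a fixed distribution, independently of the past. The learner picks one of $K$ actions and observes

$$
M_t=\Gamma_{A_t}S_t+\omega_t\in\mathbb R^{d_M},\qquad R_t=\theta^\top X_t+\theta_{A_t}^\top S_t+\epsilon_t,
$$

where $X_t=(S_t,M_t)$ and $\theta=(\theta_S,\theta_M)$. The term $\theta_{A_t}^\top S_t$ is the direct effect of the action. The noises are conditionally sub-Gaussian with parameters $\sigma_\omega,\sigma_\epsilon>0$: for all $u\in\mathbb R^{d_M}$ and $y\in\mathbb R$,

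$$
\mathbb E_t[e^{u^\top\omega_t}\mid S_t,A_t]\le e^{\sigma_\omega^2\|u\|^2/2},\qquad
\mathbb E_t[e^{y\epsilon_t}\mid S_t,A_t,M_t]\le e^{\sigma_\epsilon^2y^2/2}.
$$

**Assumption 1 (Bounded coefficients).** *We have $\|S_t\|\le1$ and $\|\theta_M\|\le C$. Every action satisfies $\|\Gamma_a\|\le C$ and $\|\theta_a\|\le\mathcal EC$.*

This is the source's Assumption 3. Enlarging $C$ if necessary, we take $C\ge\max\{1,\|\theta\|\}$.

**Assumption 2 (Coverage).** *There are $\lambda_0>0$ and an integer $0\le t_0<T$ such that $\mathbb E_t[X_tX_t^\top]\succeq\lambda_0I$ for all $t>t_0$.*

Appendix C.1 of the source assumes i.i.d. contexts, a policy that is fixed after a finite initial phase, and $\lambda_0=\lambda_{\min}(\mathbb E[X_tX_t^\top])>0$ under that policy. These conditions imply Assumption 2. Writing $\mu=\lambda_{\min}(\mathbb E[S_tS_t^\top])$, we have $\lambda_0\le\mu\le1/d_S$.

Coverage holds for *every* algorithm if $\mu>0$ and the conditional covariance of $\omega_t$ is at least $\kappa I$ for some $\kappa>0$. Indeed, for $u=(u_S,u_M)$, the quantity $(\mathbb E_t(u^\top X_t)^2)^{1/2}$ is then at least $\sqrt\kappa\|u_M\|$ and at least $\sqrt\mu\|u_S\|-C\|u_M\|$.

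**Policy and regret.** The mean reward is $R(s,a)=(\theta_S+\Gamma_a^\top\theta_M+\theta_a)^\top s$. Let $\pi^*(s)$ maximize it over $a$. As in the source,

$$
\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(R(S_t,\pi^*(S_t))-R(S_t,A_t)\big).
$$

## 3. Reward Learning and Its Regret

We analyze the source's Algorithm 1. In each round the oracle selects $A_t$, the reward design agent computes a surrogate $\tilde R_t$, and the oracle is updated with $(S_t,A_t,\tilde R_t)$.

### 3.1. The Reward Design Agent

Given a ridge parameter $\lambda>0$, the agent sets

$$
V_t=\lambda I+\sum_{\tau<t}X_\tau X_\tau^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{\tau<t}X_\tau R_\tau,\qquad
\tilde R_t=\hat\theta_t^\top X_t .
$$

Define $m=2(C+\sigma_\omega)$ and

$$
L=(d+2)\log T+1,\qquad N_t=\lambda+\lambda_0t,\qquad
\lambda_*=2(t_0+1)+64L\big(\sigma_\epsilon^2+m^4/\lambda_0\big).
$$

**Proposition 1 (Estimation error).** *Let Assumptions 1 and 2 hold. With probability at least $1-2/T$, every $t\le T$ with $N_t\ge\lambda_*$ satisfies*

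$$
\|\hat\theta_t-\theta\|\le\delta_t:=4\sigma_\epsilon\sqrt{\frac L{N_t}}+\frac{4\mathcal EC}{\sqrt{\lambda_0}}+\frac{16C\lambda}{N_t}. \tag{2}
$$

The proof is in Appendix B.

### 3.2. The Adversarial Bandit Oracle

Written for rewards, RealLinExp3 with parameters $\eta,\gamma,J$ draws $A_t$ from $\pi_t(\cdot\mid S_t)$, where

$$
\pi_t(a\mid s)=(1-\gamma)p_t(a\mid s)+\frac\gamma K,\qquad
p_t(a\mid s)\propto\exp\Big(\eta\sum_{\tau<t}g_\tau(s,a)\Big),
$$

$$
g_t(s,a)=s^\top Z_{t,a}S_t\,\mathbf 1\{A_t=a\}\,\tilde R_t .
$$

To form $Z_{t,a}$, it simulates fresh independent pairs $(S^{(i)},A^{(i)})$ from the context distribution and $\pi_t$, and sets

$$
Y_i=\mathbf 1\{A^{(i)}=a\}S^{(i)}S^{(i)\top},\qquad
P_j=(I-\tfrac12Y_1)\cdots(I-\tfrac12Y_j),\qquad
Z_{t,a}=\frac12\sum_{j=0}^{J-1}P_j,
$$

with $P_0=I$. For a reward scale $B$, put $D=d_S+(\log T)/\mu$ and choose

$$
J=\big\lceil\sqrt{DKT}\big\rceil,\qquad \eta=\frac1{BJ},\qquad
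\gamma=\min\Big\{\frac12,\frac{2K\log T}{\mu J}\Big\}. \tag{3}
$$

**Proposition 2 (Oracle regret).** *Let $\nu\le T$ be a stopping time. Suppose that for $t\le\nu$ the oracle receives $\tilde R_t=f_t(S_t,A_t)+\zeta_t$, where $f_t(s,a)=c_{t,a}^\top s$. Assume that each $c_{t,a}$ is $\mathcal F_{t-1}$-measurable with $\|c_{t,a}\|\le B$, and that $\zeta_t$ is $B$-sub-Gaussian given $\mathcal F_{t-1},S_t,A_t$. Then, with the tuning (3),*

$$
\mathbb E\sum_{t\le\nu}\big(f_t(S_t,\pi^*(S_t))-f_t(S_t,A_t)\big)\le2B(7+\log K)\sqrt{DKT}.
$$

This is a noisy version of Theorem 2 of Neu & Olkhovskaya (2020). Appendix D proves it from scratch.

### 3.3. Regret Analysis

**Theorem 1 (Regret bound).** *Let Assumptions 1 and 2 hold. Take any $\lambda\ge\lambda_*$, and use (3) with $B=22Cm$. Then*

$$
\mathrm{Regret}_T\le44Cm(7+\log K)\sqrt{DKT}+16C\sigma_\epsilon\sqrt{\frac{LT}{\lambda_0}}+\frac{10C^2\mathcal ET}{\sqrt{\lambda_0}}+\frac{33C^2\lambda\log T}{\lambda_0}. \tag{4}
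$$

*In particular, for $\lambda_*\le\lambda\le\sqrt{d_SKT}$,*

$$
\mathrm{Regret}_T=\tilde{\mathcal O}\Big((1+\sigma_\omega)\sqrt{d_SKT}+\sigma_\epsilon\sqrt{(d_S+d_M)T}+\mathcal ET\Big). \tag{5}
$$

The proof is in Appendix C. The theorem compares with the source's as follows.

1. **Hidden factors.** In both papers, $\tilde{\mathcal O}$ suppresses logarithms and the dependence on $C$ and $\lambda_0$. Since $\lambda_0\le1/d_S$, this dependence matters, and (4) displays it.

2. **The first term.** The last display of the source's Appendix C.3 has the coefficient $C^2+C\,\tilde{\mathcal O}(\sigma_\omega)$, which agrees with (5). If $\sigma_\omega$ is bounded away from zero, (5) is exactly (1).

3. **Probability.** The source states its bound with high probability, but the regret it defines and estimates is an expectation. Inequality (4) bounds that expectation unconditionally. Neither paper derives a concentration bound for the realized regret.

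4. **Tuning.** With $\lambda=\lambda_*$, the last term of (4) grows only as $\log^2T$. It pays for the initial phase that the source omits. The choice $\lambda=\sqrt{d_SKT}$ is valid for all large $T$ and needs no knowledge of $\mathcal E$, $\sigma_\epsilon$ or $\lambda_0$. The source's value $\lambda=1/T$ is covered if the oracle waits out the initial phase (see the end of Appendix C).

## 4. Two Examples

**The factor $1+\sigma_\omega$ cannot be replaced by $\sigma_\omega$.** Let $S_t$ be uniform on $\{\pm1\}$, let the actions be $\pm1$, and let $R_t=M_t=A_tS_t$. Since $g_t(s,a)$ is linear in $s$, we have $\pi_t(1\mid1)+\pi_t(1\mid-1)=1$. Hence $\mathbb E_tA_t=0$ and $\mathbb E_t[X_tX_t^\top]=I$.

Both assumptions therefore hold with $C=\lambda_0=1$ and arbitrarily small $\sigma_\omega,\sigma_\epsilon,\mathcal E$, which make (1) arbitrarily small. But the uniform first action and the forced exploration give $\mathrm{Regret}_T\ge\max\{1,\gamma T\}$ under any tuning.

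**Without coverage, no algorithm attains (1) or (5).** Let $q\ge3$ be prime. The actions are the $K=q^3$ polynomials of degree at most two over $\mathbb F_q$. Let $\Gamma_a\in\mathbb R^{q^2}$ be the indicator of the graph of $a$, divided by $\sqrt q$. These are unit vectors with pairwise inner products in $[0,2/q]$.

Take $S_t=1$, $\theta_S=0$, $\omega_t=0$, $\epsilon_t\sim\mathcal N(0,q^2)$ and $T=q^5$. In instance $b$, set $\theta_M=\Gamma_b$ and $\theta_a=\mathbf 1\{a=b\}-\Gamma_a^\top\Gamma_b$. Assumption 1 holds with $C=1$ and $\mathcal E=2/q$. Even with $\sigma_\omega=1$, both bounds are $\tilde{\mathcal O}(T^{9/10})$.

In this instance $R_t=\mathbf 1\{A_t=b\}+\epsilon_t$, and the mediator of each action does not depend on $b$. Fix an algorithm and run it with the rewards $R_t=\epsilon_t$. Some action $b$ is played at most $T/K=q^2$ times in expectation. The Kullback–Leibler divergence from this run to the run on instance $b$ is at most $q^2/(2q^2)=1/2$. By Pinsker's inequality, $b$ is played at most $q^2+T/2$ times in expectation on instance $b$. The regret there is at least $T/4$.

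## 5. Conclusion

The regret bound for mediator-based reward design follows from one estimate on the ridge coefficients. That estimate controls both the error of the surrogate reward and its size, and it holds while the policy is still learning. Some coverage condition is necessary, and nondegenerate contexts and mediator noise supply one for every policy.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Online least squares estimation with self-normalized processes: An application to bandit problems. arXiv:1102.2670, 2011.

Anonymous. Mediator-based reward design in online contextual bandit. Anonymized ICML submission, 2026.

Audibert, J.-Y. and Catoni, O. Robust linear least squares regression. *Annals of Statistics*, 39(5), 2011.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

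Bach, F. and Moulines, E. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

DeVore, R. A. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23, 2007.

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

Lee, J., Yun, S.-Y., and Jun, K.-S. A unified confidence sequence for generalized linear models, with applications to bandits. arXiv:2407.13977, 2024.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

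Mendelson, S. Learning without concentration. *COLT*, 2014.

Neu, G. and Olkhovskaya, J. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

Oliveira, R. I. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

Ziemann, I. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.

Zierahn, L., van der Hoeven, D., Cesa-Bianchi, N., and Neu, G. Nonstochastic contextual combinatorial bandits. *AISTATS*, 2023.

## A. Related Work

**Reward design.** The model, the algorithm, and the split of the regret into oracle regret and surrogate error are the source's.

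**Averaging exponential moments.** Lemma 1 is a PAC-Bayesian argument written out directly. Following Audibert & Catoni (2011), Oliveira (2013) used this method to bound Gram matrices from below under a fourth-moment condition. Ziemann (2024) applied it to self-normalized martingales, with uniform measures on ellipsoids. These are the closest precedents, and Lemma 1 combines their two uses in one exponent. The volume comparison also appears in Blum & Kalai (1999) and Lee et al. (2024).

**Least squares.** Comparing the noise with the quadratic term on a sphere is a form of localization (Mendelson, 2014; Liang et al., 2015). Bounding misspecification by Cauchy–Schwarz is standard; see Zanette et al. (2020).

**The oracle.** Appendix D follows the exponential-weights and independent-context argument of Neu & Olkhovskaya (2020), who prove the second-moment bound of Lemma 2 with constant 3. Zierahn et al. (2023) also analyze this estimator. Our telescoping proof resembles the analysis of averaged least squares by Bach & Moulines (2013).

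**Lower bounds.** The second example adapts the nearly orthogonal features of Du et al. (2020) and Lattimore et al. (2020). It uses the vectors of DeVore (2007) and the change of measure of Auer et al. (2002).

## B. Proof of Proposition 1

For $u\in\mathbb R^d$, write $z_\tau=u^\top X_\tau$. Put $\rho=\sqrt{\lambda_0}/m^2$.

### B.1. One Exponential Moment

**Lemma 1.** *With probability at least $1-2/T$, for all $t\le T$ and all $\|u\|\le\rho/2$,*

$$
\phi_t(u):=\sum_{\tau<t}\Big(\frac{\epsilon_\tau z_\tau}{\sigma_\epsilon}-z_\tau^2\Big)+\frac{\lambda_0}4(t-1-t_0)_+\|u\|^2\le L .
$$

*Proof.* Fix $u$ with $\|u\|\le\rho$. We have $z_\tau=(u_S+\Gamma_{A_\tau}^\top u_M)^\top S_\tau+u_M^\top\omega_\tau$. The first summand is at most $2C\|u\|$ in absolute value. Integrating the sub-Gaussian tail shows that the second has fourth moment at most $(2\sigma_\omega\|u\|)^4$. Therefore

$$
\mathbb E_\tau z_\tau^4\le m^4\|u\|^4\le\lambda_0\|u\|^2 .
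$$

Integrating out $\epsilon_\tau$ gives, for $\tau>t_0$,

$$
\mathbb E_\tau e^{\epsilon_\tau z_\tau/\sigma_\epsilon-z_\tau^2}\le\mathbb E_\tau e^{-z_\tau^2/2}\le1-\tfrac12\mathbb E_\tau z_\tau^2+\tfrac18\mathbb E_\tau z_\tau^4\le e^{-\lambda_0\|u\|^2/4}.
$$

For $\tau\le t_0$, the first inequality gives the bound 1. By the tower rule, $\mathbb Ee^{\phi_t(u)}\le1$.

Let $\operatorname{avg}$ denote the average with respect to volume, and define

$$
W_t=\operatorname*{avg}_{\|u\|\le\rho}e^{\phi_t(u)},\qquad
U=\operatorname*{avg}_{\|v\|\le\rho/T}\ \sum_{\tau\le T}(v^\top X_\tau)^2 .
$$

Then $\mathbb EW_t\le1$ and $\mathbb EU\le Tm^2(\rho/T)^2\le1/T$. By Markov's inequality and a union bound, with probability at least $1-2/T$ we have $U\le1$ and $W_t\le T^2$ for all $t\le T$.

On this event, take any $\|u\|\le\rho/2$. The ball of radius $\rho/T$ around $u$ lies inside the ball defining $W_t$ and has a fraction $T^{-d}$ of its volume. Hence

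$$
T^{d+2}\ge\operatorname*{avg}_{\|v\|\le\rho/T}e^{\phi_t(u+v)}\ge\exp\Big(\operatorname*{avg}_{\|v\|\le\rho/T}\phi_t(u+v)\Big)\ge e^{\phi_t(u)-U}.
$$

The middle step is Jensen's inequality. The last holds because $\phi_t$ is quadratic: the terms linear in $v$ average to zero, and those quadratic in $v$ average to at least $-U$. Taking logarithms proves the lemma. ∎

### B.2. The Normal Equations

Work on the event of Lemma 1. Let $N_t\ge\lambda_*$, and suppose that $\Delta=\hat\theta_t-\theta$ is nonzero. Set

$$
r=4\sqrt{L/N_t},\qquad u=\frac{r\Delta}{\|\Delta\|},\qquad Q=u^\top V_tu=\lambda r^2+\sum_{\tau<t}z_\tau^2 .
$$

The definition of $\lambda_*$ and $\lambda_0\le1$ give $r\le\rho/2$ and $\lambda+\lambda_0(t-1-t_0)\ge N_t/2$. So Lemma 1, applied to $u$ and $-u$, yields

$$
Q\ge\frac{N_tr^2}8-L+\frac1{\sigma_\epsilon}\Big|\sum_{\tau<t}\epsilon_\tau z_\tau\Big|
=L+\frac1{\sigma_\epsilon}\Big|\sum_{\tau<t}\epsilon_\tau z_\tau\Big| . \tag{6}
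$$

The normal equations read $V_t\Delta=\sum_{\tau<t}X_\tau(\epsilon_\tau+\theta_{A_\tau}^\top S_\tau)-\lambda\theta$. Take the inner product with $u$, and bound the noise by (6) and the direct effect by Cauchy–Schwarz:

$$
\frac{\|\Delta\|}r\,Q\le\sigma_\epsilon Q+\mathcal EC\sqrt{tQ}+\lambda rC .
$$

Since $Q\ge L$ and $t/N_t\le1/\lambda_0$,

$$
\|\Delta\|\le\sigma_\epsilon r+\mathcal ECr\sqrt{t/L}+\lambda Cr^2/L\le\delta_t .\qquad∎
$$

## C. Proof of Theorem 1

Each round costs at most $2C^2+2\mathcal EC$. If $\mathcal E>\sqrt{\lambda_0}$, this is at most $4C^2\mathcal E/\sqrt{\lambda_0}$, and (4) follows. So assume $\mathcal E\le\sqrt{\lambda_0}\le1$. Each round then costs at most $4C^2$.

### C.1. Size of the Surrogate Reward

Let $\nu\in\{0,\dots,T\}$ be the largest integer such that (2) holds for all $t\le\nu$. Because $\hat\theta_t$ is $\mathcal F_{t-1}$-measurable, $\nu$ is a stopping time. Because $\lambda\ge\lambda_*$, Proposition 1 gives $\mathbb P(\nu<T)\le2/T$.

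We have $\delta_t\le\frac12+4C+16C$, so $\|\hat\theta_t\|\le22C$ for $t\le\nu$. Moreover,

$$
\tilde R_t=f_t(S_t,A_t)+\hat\theta_{M,t}^\top\omega_t,\qquad
f_t(s,a)=(\hat\theta_{S,t}+\Gamma_a^\top\hat\theta_{M,t})^\top s .
$$

Both $22C(1+C)$ and $22C\sigma_\omega$ are at most $B$, so Proposition 2 applies.

### C.2. From Surrogate Regret to True Regret

In the identity

$$
R(s,a)-f_t(s,a)=(\theta_S-\hat\theta_{S,t})^\top s+(\theta_M-\hat\theta_{M,t})^\top\Gamma_as+\theta_a^\top s,
$$

the first term cancels when two actions are compared. For $t\le\nu$, the rest is at most $C\delta_t+\mathcal EC$ in absolute value. Thus

$$
\mathrm{Regret}_T\le2B(7+\log K)\sqrt{DKT}+2C\sum_{t\le T}\delta_t+2\mathcal ECT+4C^2T\cdot\frac2T .
$$

Comparison with integrals gives $\sum_{t\le T}N_t^{-1/2}\le2\sqrt{T/\lambda_0}$ and $\sum_{t\le T}N_t^{-1}\le(\log T)/\lambda_0$. Together with $8\le\lambda(\log T)/\lambda_0$, these prove (4). Bound (5) follows because $D\le d_S+(\log T)/\lambda_0$. ∎

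**Smaller ridge parameters.** For $0<\lambda<\lambda_*$, let the oracle play uniformly, without updating, before round $t_1=\lceil\lambda_*/\lambda_0\rceil$. Since $N_t\ge\lambda_*$ for $t\ge t_1$, the same proof applies to the remaining rounds. It gives (4) with the additional term $4C^2t_1$.

## D. Proof of Proposition 2

If $2K\log T/(\mu J)>1/2$, then $T<16KD$ and the trivial bound $2BT$ suffices. So assume $\gamma=2K\log T/(\mu J)\le1/2$.

### D.1. Moments of the Resampling Matrix

Fix $t$ and $a$. Write $Z=Z_{t,a}$ and $H=\mathbb E_t[\mathbf 1\{A_t=a\}S_tS_t^\top]$, so that $(\gamma\mu/K)I\preceq H\preceq I$.

**Lemma 2.** *We have $\|I-(\mathbb E_tZ)H\|\le1/T$ and $\mathbb E_t\operatorname{tr}(HZHZ^\top)\le2d_S$.*

*Proof.* Put $G=I-H/2$. Independence gives $\mathbb E_tP_j=G^j$. Hence $I-(\mathbb E_tZ)H=G^J$, whose norm is at most $e^{-\gamma\mu J/(2K)}=1/T$.

The quantity $\operatorname{tr}(HP_jHP_k^\top)$ is symmetric in $j$ and $k$. For $k\ge j$, its mean is $\mathbb E_t\operatorname{tr}(P_j^\top HP_j\,HG^{k-j})$. The matrices $HG^i$, $i\ge0$, are positive semidefinite and sum to $2I$. Expanding $Z$ therefore gives

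$$
\mathbb E_t\operatorname{tr}(HZHZ^\top)\le\sum_{j<J}\mathbb E_t\operatorname{tr}(P_j^\top HP_j).
$$

Let $Y$ be an independent copy of $Y_1$. Then $P_{j+1}$ has the law of $(I-Y/2)P_j$, and $(I-Y/2)^2\preceq I-Y/2$. Consequently,

$$
\mathbb E_t\operatorname{tr}(P_j^\top HP_j)\le2\,\mathbb E_t\|P_j\|_F^2-2\,\mathbb E_t\|P_{j+1}\|_F^2 .
$$

The sum telescopes to at most $2\|I\|_F^2=2d_S$. ∎

### D.2. Exponential Weights

Draw a context $x$ independently of the whole run. Telescoping the logarithm of the total weight at $x$, and using $\log y\le y-1$, gives

$$
\eta\sum_{t\le\nu}g_t(x,\pi^*(x))-\log K\le\sum_{t\le\nu}\sum_ap_t(a\mid x)\big(e^{\eta g_t(x,a)}-1\big). \tag{7}
$$

Fix $t$ and work on the event $\{t\le\nu\}\in\mathcal F_{t-1}$. Write $g_t(x,a)=w_a\tilde R_t$, where $w_a=x^\top Z_{t,a}S_t\mathbf 1\{A_t=a\}$. Since $\|Z_{t,a}\|\le J/2$, we have $\eta B|w_a|\le1/2$. Averaging over $\zeta_t$ alone therefore bounds the mean of $e^{\eta g_t(x,a)}$ by

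$$
\exp\big(\eta w_af_t(S_t,a)+\tfrac12\eta^2B^2w_a^2\big)\le1+\eta w_af_t(S_t,a)+3\eta^2B^2w_a^2,
$$

where we used $e^y\le1+y+y^2$ for $|y|\le1$.

Let $H_{t,a}$ denote the matrix $H$ of Lemma 2. Given $\mathcal F_{t-1}$ and $x$, both $g_t(x,a)$ and $w_af_t(S_t,a)$ have mean $x^\top(\mathbb E_tZ_{t,a})H_{t,a}c_{t,a}$. By the lemma, this is within $B/T$ of $f_t(x,a)$. Also $p_t\le2\pi_t$, so

$$
\mathbb E_t\sum_ap_t(a\mid x)w_a^2\le2\sum_a\mathbb E_t\operatorname{tr}(H_{t,a}Z_{t,a}H_{t,a}Z_{t,a}^\top)\le4Kd_S .
$$

Take expectations in (7) and divide by $\eta$. Replacing $p_t$ by $\pi_t$ costs at most $2\gamma B$ per round, so

$$
\mathbb E\sum_{t\le\nu}\Big(f_t(x,\pi^*(x))-\sum_a\pi_t(a\mid x)f_t(x,a)\Big)\le\frac{\log K}\eta+12\eta B^2Kd_ST+2\gamma BT+2B .
$$

Given $\mathcal F_{t-1}$, the contexts $x$ and $S_t$ have the same law, so the left side is the quantity in Proposition 2. By (3), the right side is at most

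$$
B\Big(J\log K+\frac{12DKT}J+2\Big)\le2B(7+\log K)\sqrt{DKT}.\qquad∎
$$
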